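\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\DL}{\operatorname{D}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\START}{\mathsf{START}}

\title{In-Context Learning as Structure Induction from a Finite Corpus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hahn and Goyal (2023) proved that the exact next-token predictor of a compositional grammar makes $\mathcal O(R_n+D)$ errors on $n$ in-context examples.
Here $D$ is the description length of the task, and $R_n$ is the grammar's cost of $n$-fold repetition.
Their predictor has infinite data and capacity, and they left the finite case open.
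We prove their bound for predictors trained on a finite corpus by next-token loss with a size penalty.
For every grammar covered by their theorem, a corpus exponential in $R_n+D$ suffices, at a cost of six additional errors.
Our main result removes $D$ from the corpus size.
If tasks are built from a fixed number of unknown basic functions and list lengths follow a power law, then one corpus of polynomial size gives the bound $\mathcal O(R_n+D)$ for all such tasks at once, however rare they are.
The learner is told nothing about the grammar, and prompts contain no intermediate steps.
Two lower bounds show that every learner can need exponentially much data if the basic functions are hidden, or if lists are short.
\end{abstract}

A language model can often infer a task from a few demonstrations in its prompt \citep{brown}.
\citet{hg} trace this ability, in-context learning (ICL), to compositional structure in text.
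They model text by a Compositional Attribute Grammar (CAG) and bound the number of errors by the description length of the task plus the cost of repeating an operation.
The bound covers an open-ended space of tasks.

It concerns a predictor that knows the text distribution exactly, and this is a strong idealization.
A task of description length $D$ may have probability $2^{-\Theta(D)}$.
Once $D$ is large compared with the logarithm of the corpus size, the task typically never occurs, and a model can fail on it with almost no effect on its next-token loss.
Hahn and Goyal name the extension to finite data and capacity as an open problem.

We give such an extension, and we show where it must stop.
Our contributions, summarized in Table~\ref{tab}, are
\begin{enumerate}
\item their error bound, up to an additive constant, for a finite model trained on a finite corpus, with no further assumption on the grammar (Theorem~\ref{thm:finite}),
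\item the same bound, up to a constant factor, for all recombinations of a set of basic functions, from a corpus whose size does not depend on the task (Theorem~\ref{thm:recomb}),
\item exponential lower bounds showing that neither additional hypothesis of the second result can be dropped (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
 & Setting & Training windows & Errors\\ \midrule
\citet{hg} & any regular CAG & infinitely many & $\mathcal O(R_n+D)$\\
Theorem~\ref{thm:finite} & any regular CAG & $2^{\mathcal O(R_n+D)}\,T_0$ & $\mathcal O(R_n+D)$\\
Theorem~\ref{thm:recomb} & visible basic functions, long lists & $2^{\mathcal O(R_{|\Omega|})}\,T_0^2$, for all $D$ & $\mathcal O(R_n+D)$\\
Theorem~\ref{thm:lower} & either condition dropped & fewer than $2^{\Omega(D)}/\ell$ & at least $n/4$\\
\bottomrule
\end{tabular}
\caption{Errors on $n$ in-context examples. The quantity $T_0$ is nearly linear in the alphabet size and polynomial in the context length $\ell$. With power-law list lengths, $R_{|\Omega|}=\mathcal O(\log|\Omega|)$.}\label{tab}
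\end{table}

\section{A Formal Learnability Bound for Finite Pretraining}

\subsection{Setup}

\paragraph{Compositional Attribute Grammars.}
We use the model of \citet{hg}. Logarithms are binary.
A universe $\Omega$ of $N$ objects is identified with a subset of the alphabet $\Sigma$.
A CAG consists of a probabilistic context-free grammar (PCFG), which generates derivation trees, and a \emph{yield} operation, which turns trees into strings.
Every terminal and nonterminal has an arity, and a tree takes as many \emph{attributes} from $\Omega$ as the arity of its root.
The yield of a terminal is an arbitrary random string depending on its attributes.
A production rule uses its attributes and fresh randomness to choose a finite list of calls to its children, with attributes for each call, and concatenates their independently sampled yields.
A document is the yield of a random tree rooted at $\START$, which has arity zero.

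The \emph{description length} $\DL[\tau]$ is the number of nodes of $\tau$.
We write $2^{-\rho}$ for the smallest rule probability and $\Lambda$ for the expected document length.
A CAG is \emph{regular} if it meets the regularity assumptions of Hahn and Goyal, recalled in Appendix~\ref{app:reg}.

\paragraph{Iteration Complexity.}
Let $N^{\underline n}$ be the number of sequences of $n$ distinct objects.
The \emph{Iteration Complexity} $R_n\in[1,\infty]$ is the least number with the following property.
For each tree $\theta$ of arity one and all distinct $x_1,\dots,x_n$, there is a tree $\tau$ of arity zero whose yield, with probability at least $p_\tau>0$, contains consecutive independent yields of $\theta$ at $x_1,\dots,x_n$, and
\begin{equation}\label{eq:R}
\DL[\tau]\le R_n+\DL[\theta]+\rho^{-1}\log\big(p_\tau N^{\underline n}\big).
\end{equation}
A loop over a random list whose length has a power-law tail gives $R_n=\mathcal O(1+\log n)$ for all $n\le N$.\footnote{Hahn and Goyal write $\binom Nn$ for the number of sequences, and also allow $\theta$ of higher arity. Reading their definition literally can only increase $R_n$, so our upper bounds hold under that reading too. The normalization $R_n\ge1$ is for convenience.}

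\paragraph{Tasks and Prompts.}
A \emph{task} is a function $\phi:\Omega\to\Omega^d$ \emph{expressed} by a tree $\tau_\phi$, meaning that the yield of $\tau_\phi$ at $x$ is always $\phi(x)$.
Fix a separator $s\in\Sigma$ and draw distinct $x_1,\dots,x_n$ uniformly.
The $i$-th prompt is
\[
P_i=x_1\,\phi(x_1)\,s\ \cdots\ x_{i-1}\,\phi(x_{i-1})\,s\ x_i .
\]
A predictor $Q$ answers $\arg\max_{y\in\Sigma^d}Q(ys\mid P_i)$, with arbitrary tie-breaking.
Let $\err_n(Q,\phi)$ be its expected number of wrong answers on $P_1,\dots,P_n$.
For the ideal predictor $M$ of a regular CAG, the proof of Hahn and Goyal's Theorem~1 gives $\err_n(M,\phi)\le K(n,\DL[\tau_\phi])$, where
\begin{equation}\label{eq:K}
K(n,D):=\rho\,(R_n+D+c_0+c_s)+\log\frac{2+\Lambda}{c_1}=\mathcal O(R_n+D).
\end{equation}
The constants $c_0,c_1,c_s$ come from the regularity assumptions.

\paragraph{Pretraining Data.}
Let $\Gamma=\Sigma\cup\{\$\}$ and $V=|\Gamma|$, and enclose each document in two $\$$ symbols.
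A \emph{window} starts at a random token.
That is, each position of a document of probability $p$ is chosen with probability $p/(2+\Lambda)$.
The window consists of the $\ell$ symbols from there on, padded with $\$$ if the document ends.
We write $M$ for its distribution; its conditionals on prompts are those of the ideal predictor.
The corpus consists of $T$ independent windows $W_1,\dots,W_T$.

For a distribution $Q$ on $\Gamma^\ell$, $Q(u)$ denotes the probability of the prefix $u$.
We always assume that $n\le N$ and that prompts fit in the context, $n(d+2)\le\ell$.

\paragraph{Models and Training.}
Fix a standard universal prefix-free programming language \citep{lv}.
A \emph{model} is a program that, given $\Sigma,\Omega,\ell$, outputs a rational distribution $Q^\circ$ on $\Gamma^\ell$.
It predicts with $Q=(Q^\circ+U)/2$, where $U$ is uniform.
Thus every window has probability at least $2^{-b}$, where $b:=1+\ell\log V$.
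We use $Q$ for the program too, and $|Q|$ for its length in bits.
The training objective is next-token loss with a size penalty:
\begin{equation}\label{eq:J}
J(Q)=2|Q|+\frac1\lambda\sum_{t=1}^T\log\frac1{Q(W_t)},\qquad\lambda=\sqrt{T/V}.
\end{equation}
The \emph{trained model} $\hat Q$ is any minimizer of $J$.
The \emph{trained ensemble} is $\bar Q=\sum_Q\pi(Q)\,Q$, where $\pi(Q)\propto2^{-J(Q)}$ on the models of at most $T$ bits.
Neither uses any information about the grammar.
For a failure probability $\delta\in(0,1)$, put
\begin{equation}\label{eq:T0}
T_0:=(20c+4)^2\,b^4\,\big(V+\log(1/\delta)\big),
\end{equation}
where $c\ge1$ is a constant of the programming language, fixed in Appendix~\ref{app:pf1}.

\subsection{Learnability Bound}

\begin{theorem}[Finite Data and Capacity]\label{thm:finite}
For every regular CAG, with probability at least $1-\delta$ over the corpus, the following holds for all tasks $\phi$, all $s$ and all $n$.
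If $T\ge4^{K}T_0$, where $K=K(n,\DL[\tau_\phi])$, then
\[
\err_n(\hat Q,\phi)\le K+6,\qquad\err_n(\bar Q,\phi)\le K+7,
\]
and $\hat Q$ has $\mathcal O(b\sqrt{VT})$ bits.
\end{theorem}

The proof is in Appendix~\ref{app:1}.

\paragraph{Remarks.}
The theorem does not require the model to learn the language.
Terminals may emit arbitrarily complicated text, so that no model of this size is close to $M$.
The corpus size is nearly linear in $V$, although there are $V^\ell$ possible windows.

\paragraph{Proof Intuition.}
Completed prompts for $\phi$ make up at least a $2^{-K}$ share of the window distribution.
Suppose a model spends many more than $K$ excess bits on them.
Mixing in a lookup table for $\phi$, with weight about $2^{-K}$, then lowers its loss by an amount of order $2^{-K}$ per window.
On a large corpus this saving exceeds the penalty for the table, so the model was not a minimizer.

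\subsection{Recombination}

Theorem~\ref{thm:finite} reaches description lengths of order $\log T$.
To go further, we separate the way operations combine from the knowledge about the world that they use.

\paragraph{World Model and Core.}
A \emph{core} of a CAG consists of
\begin{enumerate}
\item a subset of its rules and terminals, which generate the \emph{core trees},
\item \emph{basic functions} $f_1,\dots,f_k:\Omega\to\Omega$, each expressed in the CAG by a tree of at most $D_0$ nodes,
\item an \emph{interpreter}: a deterministic program that takes $\Sigma,\Omega$, a core tree $\tau$ of arity one and an object $x$, and has lookup access to $k$ functions on $\Omega$.
It halts whatever these functions are. When they are $f_1,\dots,f_k$, it returns a possible yield of $\tau$ at $x$.
\end{enumerate}
The \emph{size} of the core is $k$ plus the number of bits in the interpreter and in the list of core rules and terminals.
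It excludes the tables of the $f_i$. These hold up to $kN\log N$ bits and must be learned from the corpus.
The rest of the CAG is unrestricted and may be adversarial.

The document scripts in the experiments of \citet{hg} are an example.
Their loops, conditionals and variable introductions refer to the world only through $k$ functions, and one interpreter serves all universes and all choices of these functions.

A \emph{core task} is a task expressed by a core tree $\tau_\phi$.
Let $Z(x)$ be the set of objects at which the interpreter looks up a basic function when run on $\tau_\phi$ and $x$.
The \emph{congestion} of the task is $C_\phi=\max_z|\{x:z\in Z(x)\}|$.

\begin{theorem}[Recombination from a Finite Corpus]\label{thm:recomb}
Consider a regular CAG with a core. Fix a separator $s$ and a list length $m\le\min(N,\ell/3)$, and suppose
\begin{equation}\label{eq:T2}
T\ge4^{K(m,D_0)}\,T_0^2 .
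\end{equation}
With probability at least $1-\delta$ over the corpus, for all core tasks $\phi$ and all $n$,
\begin{equation}\label{eq:main}
\err_n(\bar Q,\phi)=\mathcal O\!\left(\big(R_n+\DL[\tau_\phi]\big)\Big(1+\frac{\min(N,\,nC_\phi)}m\Big)\right).
\end{equation}
In particular, for $m=N$, every core task satisfies
\[
\err_n(\bar Q,\phi)=\mathcal O\big(R_n+\DL[\tau_\phi]\big).
\]
The implied constants depend only on the constants in \eqref{eq:K}, the size of the core and the programming language.
They do not otherwise depend on $N$, $T$, $\ell$, $m$, $n$, $\phi$ or the basic functions.
\end{theorem}

The proof is in Appendix~\ref{app:2}.

\paragraph{Remarks.}
Condition~\eqref{eq:T2} does not involve the task.
With power-law list lengths and bounded $D_0$, it asks for a number of windows polynomial in $V$, $\ell$ and $\log(1/\delta)$.
The number of tasks covered can grow exponentially with the description length, so most of them need never occur in the corpus.

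Lists as long as the universe are needed only for tasks that send many inputs through the same object.
A composition of $D$ basic permutations has congestion at most $D$.
For such tasks, lists of length $nD$ suffice, however large $\Omega$ is.

\paragraph{Proof Intuition.}
By the argument for Theorem~\ref{thm:finite}, most models in the ensemble can complete prompts for each basic function.
Such a model need not know which of the functions it has absorbed are the basic ones.
Still, if it invents a prompt and then answers queries under that prompt, it reproduces the entire table of $f_i$ with probability $2^{-\mathcal O(R_N+D_0)}$.
A program longer by only $\mathcal O(\log T)$ bits can therefore sample a world from the model and run a random core tree in it.
If it does so rarely, its training loss hardly changes, so it also has substantial weight in the ensemble.
This gives $\mathcal O(D+\log T)$ errors.
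When $R_n+D$ is at least a constant multiple of $\log T$, that is the desired bound. Otherwise Theorem~\ref{thm:finite} applies.

\paragraph{The Optimal Predictor for Finite Data.}
The guarantees are not special to ensembles of programs.
Draw the grammar from any prior on a countable set of regular CAGs over $\Sigma$ and $\Omega$.
The predictor with the least expected next-token loss is $M_T=\E[M\mid W_1,\dots,W_T]$.

\begin{corollary}[Optimal Next-Token Prediction]\label{cor:bayes}
Fix $n$ and $d$. With probability at least $1-2\delta$ over the grammar and the corpus, the bounds for $\bar Q$ in Theorems~\ref{thm:finite} and~\ref{thm:recomb} also hold for $M_T$, under the same hypotheses, after adding $K(n,\DL[\tau_\phi])+\log(1/\delta)$.
\end{corollary}

The proof is in Appendix~\ref{app:3}.
The required corpus size does not depend on the prior.
If the prior is a point mass, then $M_T=M$, and we recover Hahn and Goyal's theorem.

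\subsection{Necessity of the Assumptions}

To get $\mathcal O(R_n+D)$ errors from a corpus size independent of $D$, we assumed that the basic functions have small trees and that long lists occur.
Neither assumption can be dropped.
A \emph{learner} here is any map, possibly randomized, from corpora to predictors.

\begin{theorem}[Exponential Lower Bounds]\label{thm:lower}
There are a PCFG and a constant $c_*>0$ such that the following holds for all $h,n\ge1$, in each of the cases
\begin{enumerate}
\item[(a)] $m=N\ge\max(n,2h+2)$ and $T\ell\le c_*2^hN$,
\item[(b)] $m\ge n$, $N=8hmn$ and $T\ell\le c_*2^h$.
\end{enumerate}
There is a family of regular CAGs with this PCFG and $\Sigma=\Omega$, in which the constants in \eqref{eq:K} are absolute and $R_j=\mathcal O(1+\log j)$ for all $j\le m$.
One fixed tree of $h+3$ nodes expresses a task $\phi$ in each member, and every learner has expected $\err_n$ at least $n/4$ on this task for some member.
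In case (b), $\phi$ is a core task, for a core of constant size with $D_0=2$.
\end{theorem}

The proof is in Appendix~\ref{app:4}.
By (a), the corpus in Theorem~\ref{thm:finite} must grow exponentially with $D$ and linearly with $V$, even when lists are long.
By (b), the last factor in \eqref{eq:main} cannot be omitted.
For example, take $m=n$, $\ell=3n$ and $h=\lceil\sqrt n\rceil$.
The ideal predictor makes $\mathcal O(\sqrt n)$ errors, and \eqref{eq:T2} asks for polynomially many windows.
Yet a learner needs $2^{\Omega(\sqrt n)}$ windows to get below $n/4$ errors.

\subsection{Comparison to \citet{hg}}

The grammar model, the prompts and the error measure are theirs.
So are the two steps of their proof, which we restate as Lemma~\ref{lem:dom} and Lemma~\ref{lem:kl}(a).
Their argument needs the predictor to give every completed prompt probability at least $2^{-K}/N^{\underline n}$.
Small next-token loss does not imply this.
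We derive a substitute from the training objective, by one argument for tasks that are frequent in the corpus and by another for the remaining tasks.

They also observe experimentally that transformers combine functions never seen together in training, a finding outside the scope of their theory.
Inequality~\eqref{eq:deep} below gives a counterpart for the trained ensemble.
Its proof uses only the frequency of lists for each basic function separately.

\section{Discussion and Related Work}

\paragraph{Guarantees with Imperfect Pretraining.}
\citet{xie} analyze an exact predictor for mixtures of hidden Markov models.
\citet{wies} allow imperfect pretraining. They assume an algorithm that approximates all next-token conditionals uniformly, and a lower bound on the prior of each task.
\citet{jeon} treat finite pretraining data, with error averaged over tasks from the pretraining distribution, so exponentially rare tasks contribute almost nothing.
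\citet{jiao} give bounds for pretrained transformers, with a pretraining term that grows exponentially with the sequence length.
Theorem~\ref{thm:recomb} holds for each core task, needs no lower bound on its frequency, and does not assume that the text distribution can be learned.

\paragraph{Generalization to Unseen Compositions.}
\citet{abed} show that few training tasks can generalize to exponentially many.
They assume identifiability, data grouped by task, and an autoregressive structure that displays the steps.
\citet{tong} bound the error on composed tasks outside the pretraining support, given a decomposition and demonstrations of the intermediate states.
In our setting the corpus is unlabeled text that may contain adversarial material, and prompts show only inputs and final outputs.

\paragraph{Origins of the Techniques.}
Objective~\eqref{eq:J} is a minimum complexity criterion \citep{bc}, and $\pi$ is a tempered posterior \citep{zhang}.
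\citet{young} studies a posterior over programs given a dataset and bounds its excess loss by the complexity of the data generator.
The table-mixing step is an approximate form of the optimality condition for log-optimal mixtures \citep{bell,lb}.
The principle that a loss minimizer has every property which a small modification could enforce is used by \citet{blasiok} for multicalibration and by \citet{cao} for next-token prediction.
Recovering a function up to a short list of candidates from mostly untrusted data is the theme of list-decodable learning \citep{csv}.
Lemma~\ref{lem:sample} uses online-to-batch conversion by random stopping \citep{hw}.
Our lower bounds use a combination lock \citep{moore}, and case (b) adds the usual device from robust statistics of contaminating several distributions until they coincide.

\paragraph{Limitations and Future Work.}
The results are information-theoretic.
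Training over all programs is not computable, and we prove nothing about gradient descent or transformers.
Theorem~\ref{thm:recomb} concerns the ensemble; we do not know whether the single minimizer $\hat Q$ satisfies it.
The constants in the exponents of Theorems~\ref{thm:finite} and~\ref{thm:lower} do not match.
We treat only deterministic tasks and basic functions of one argument.

\section{Conclusion}

The description-length bound on in-context errors does not require infinite data or capacity.
For general grammars it requires a corpus exponential in the description length of the task.
When tasks recombine basic functions that appear in long lists, a polynomial corpus suffices for all of them.

\appendix

\section{Proof of Theorem~\ref{thm:finite}}\label{app:1}

\subsection{Regularity Assumptions}\label{app:reg}

These are the assumptions of \citet{hg}.
Since we sample documents, the probabilities of the finite derivation trees are understood to sum to one.
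\begin{enumerate}
\item \textsc{Projection.} For each positive arity and each attribute position, some tree always yields that attribute.
\item \textsc{Concatenation.} Any two trees of equal arity are the children of a rule that passes its attributes to both and concatenates their yields.
\item \textsc{Marginalization.} Any tree of positive arity is the child of a rule whose yield contains the yield of that tree, with the first attribute drawn uniformly and the others passed on.
\item \textsc{Constants.} For each positive arity and each $\sigma\in\Sigma$, some tree always yields $\sigma$.
\item There are $c_0>0$ and $c_1\in(0,1]$ such that each tree $\tau$ of arity zero lies in a $\START$-rooted tree of at most $\DL[\tau]+c_0$ nodes, whose yield calls $\tau$ with probability at least $c_1$.
\item $\Lambda<\infty$.
\end{enumerate}
Let $c_s$ be two plus the total size of a projection tree and a tree for the constant $s$, both of arity one.

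\subsection{Preparatory Lemmas}

Let $\mu=\mu_{\phi,s,n}$ be the uniform distribution on the $N^{\underline n}$ completed prompts $P_n\,\phi(x_n)\,s$.
For a distribution $Q$ on windows, put $\KL(\mu\|Q)=\sum_u\mu(u)\log(\mu(u)/Q(u))$.

\begin{lemma}[Hahn and Goyal]\label{lem:dom}
For every task, $M(u)\ge2^{-K}\mu(u)$ for all $u\in\Gamma^{n(d+2)}$, where $K=K(n,\DL[\tau_\phi])$.
\end{lemma}

\begin{proof}
Assumptions 1, 2 and 4 give a tree $\theta$ of $\DL[\tau_\phi]+c_s$ nodes with yield $x\,\phi(x)\,s$.
For a completed prompt $u$, take $\tau$ as in \eqref{eq:R} and embed it using Assumption~5.
A document then contains $u$ with probability at least
\[
2^{-\rho(\DL[\tau]+c_0)}\,c_1\,p_\tau\ \ge\ c_1\,2^{-\rho(R_n+\DL[\tau_\phi]+c_s+c_0)}/N^{\underline n}.
\]
Finally, $M(u)$ is the expected number of occurrences of $u$ in a document, divided by $2+\Lambda$.
\end{proof}

\begin{lemma}\label{lem:kl}
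(a) $\err_n(Q,\phi)\le\sum_{i=1}^n\E\big[-\log Q(\phi(x_i)s\mid P_i)\big]\le\KL(\mu\|Q)$.

(b) If $Q\ge\sum_iw_iQ_i$ pointwise, with $w_i\ge0$ and $\sum_iw_i\ge\alpha>0$, then
\[
\KL(\mu\|Q)\le\log(1/\alpha)+\max_i\KL(\mu\|Q_i).
\]
\end{lemma}

\begin{proof}
(a) A wrong answer on $P_i$ implies $Q(\phi(x_i)s\mid P_i)\le1/2$, which gives the first inequality.
By the chain rule, $\KL(\mu\|Q)$ equals the middle sum plus the conditional divergences at the input positions, which are nonnegative.
(b) Normalize the weights and use convexity of $-\log$.
\end{proof}

\subsection{Proof of the Theorem}\label{app:pf1}

We first define small modifications of a model, called patches.
We then show that $\hat Q$, and half of the ensemble, cannot be improved much by any patch.
Finally, we show that all such models predict prompts well.
Throughout, $T\ge T_0$.

\paragraph{Patching a Model.}
A \emph{patch} $a$ consists of an arbitrary function $\phi:\Omega\to\Omega^d$, a separator $s$, a number $n\le N$ with $n(d+2)\le\ell$, and an integer $j$ with $2\le j\le b+3$.
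Put $\mu=\mu_{\phi,s,n}$ and $\varepsilon=2^{-j}$.
Write windows as $w=uv$ with $|u|=n(d+2)$.
The patched model $Q^a$ runs $Q$ and outputs
\[
(Q^a)^\circ(uv)=(1-2\varepsilon)\,Q^\circ(uv)+2\varepsilon\,\mu(u)\,Q(v\mid u).
\]
Its program is a self-delimiting header describing $a$, followed by the program $Q$.
Hence $Q\mapsto Q^a$ is injective.
The table of $\phi$ takes at most $Nd\lceil\log V\rceil\le2Vb$ bits.
We can therefore fix $c\ge1$ such that every header, and some program $Q_0$ for the uniform distribution, has at most
\[
S:=cVb
\]
bits. There are then at most $2^S$ patches.

Define
\[
\gamma_{Q,a}(uv)=\log\Big(1+\frac{\varepsilon\,\mu(u)}{Q(u)}\Big).
\]
This lies in $[0,b]$, since $Q(u)\ge2^{-b}$, $\varepsilon\le1/4$ and $b\ge1$.
We have
\[
Q^a(uv)\ge(1-2\varepsilon)\,Q(uv)+\varepsilon\,\mu(u)\,Q(v\mid u)\ge(1-2\varepsilon)\,Q(uv)\,2^{\gamma_{Q,a}(uv)},
\]
and $\log(1-2\varepsilon)\ge-4\varepsilon$. Therefore
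\begin{equation}\label{eq:gain}
J(Q^a)\le J(Q)+2S-\frac1\lambda\Big(\sum_t\gamma_{Q,a}(W_t)-4\varepsilon T\Big).
\end{equation}

\paragraph{Bounding the Weight of Unstable Models.}
Put $B=2S+Tb/\lambda+2$. By \eqref{eq:T0},
\begin{equation}\label{eq:B}
B+S\le5cVb+b\sqrt{VT}\le(5c+1)\,b\sqrt{VT}\le T/4 .
\end{equation}
Call $Q$ \emph{stable} if $|Q|\le B$ and $J(Q^a)\ge J(Q)-S-2$ for every patch $a$.
Since $2|\hat Q|\le J(\hat Q)\le J(Q_0)\le B-2$, the minimizer $\hat Q$ is stable and has the size claimed in the theorem.

Stable models also carry at least half of $\pi$.
The normalizing constant of $\pi$ is at least $2^{-J(Q_0)}\ge2^{2-B}$.
By Kraft's inequality, models with $|Q|>B$ therefore have total weight at most
\[
2^{B-2}\sum_{|Q|>B}2^{-2|Q|}\le1/4 .
\]
Next, fix $a$ and consider models with $|Q|\le B$ and $J(Q^a)<J(Q)-S-2$.
By \eqref{eq:B}, $Q^a$ belongs to the ensemble, and $\pi(Q)\le2^{-S-2}\pi(Q^a)$.
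By injectivity, these models have total weight at most $2^{-S-2}$.
Summing over patches adds at most $1/4$.

\paragraph{Passing from the Corpus to the Distribution.}
If $\gamma$ takes values in $[0,b]$, then $e^{-\gamma/b}\le1-\gamma/(2b)$, so $\E e^{-\gamma/b}\le\exp(-\E\gamma/(2b))$.
Markov's inequality gives, for $\eta\ge0$,
\[
\Pr\Big[\sum_t\gamma(W_t)\le\tfrac T2\,\E_M\gamma-b\eta\Big]\le e^{-\eta}\le2^{-\eta}.
\]
Apply this to each $\gamma_{Q,a}$ with $\eta=|Q|+S+\log(1/\delta)$, and take a union bound.
With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\tfrac T2\,\E_M\gamma_{Q,a}\le\sum_t\gamma_{Q,a}(W_t)+b\big(|Q|+S+\log(1/\delta)\big)\qquad\text{for all }Q\text{ and }a.
\end{equation}

\paragraph{Bounding ICL Error.}

\begin{lemma}\label{lem:stable}
Suppose \eqref{eq:event} holds. Let $\phi$ be a task, let $K=K(n,\DL[\tau_\phi])$, and suppose $T\ge4^KT_0$.
Then $\KL(\mu\|Q)\le K+6$ for every stable $Q$, and $\KL(\mu\|\bar Q)\le K+7$.
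\end{lemma}

\begin{proof}
Let $Q$ be stable. Since $\KL(\mu\|Q)\le b$, we may assume $K<b$.
Take the patch for $\phi,s,n$ with $j=\lceil K\rceil+2$.
Stability and \eqref{eq:gain} give $\sum_t\gamma_{Q,a}(W_t)\le4\varepsilon T+\lambda(3S+2)$.
With \eqref{eq:event}, this yields
\[
\tfrac T2\,\E_M\gamma_{Q,a}\le4\varepsilon T+\Delta,\qquad\Delta:=\lambda(3S+2)+b(B+S)+b\log(1/\delta).
\]
Put $V'=V+\log(1/\delta)\le T$.
The three terms of $\Delta$ are at most $5c$, $5c+1$ and $1$ times $b^2\sqrt{V'T}$, respectively. So
\[
\Delta\le(10c+2)\,b^2\sqrt{V'T}=\tfrac12\sqrt{T_0T}\le2^{-K-1}T .
\]
On the other hand, $\gamma_{Q,a}$ is nonnegative and depends only on the prefix $u$. Lemma~\ref{lem:dom} thus gives
\[
\E_M\gamma_{Q,a}\ge2^{-K}\sum_u\mu(u)\log\frac{\varepsilon\,\mu(u)}{Q(u)}=2^{-K}\big(\KL(\mu\|Q)-j\big).
\]
Combining these bounds,
\[
\KL(\mu\|Q)\le j+8\cdot2^K\varepsilon+2^{K+1}\Delta/T\le(K+3)+2+1 .
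\]
The bound for $\bar Q$ follows from Lemma~\ref{lem:kl}(b) with $\alpha=1/2$.
\end{proof}

Theorem~\ref{thm:finite} follows from Lemma~\ref{lem:stable} and Lemma~\ref{lem:kl}(a). \qed

\section{Proof of Theorem~\ref{thm:recomb}}\label{app:2}

\subsection{Sampling a Function from a Model}

Given a model $Q$, we generate a random function $\tilde f:\Omega\to\Omega$ as follows.
\begin{enumerate}
\item Draw $i$ uniformly from $\{1,\dots,m\}$, and draw distinct objects $z_1,\dots,z_{i-1}$ uniformly.
\item For $t=1,\dots,i-1$ in turn, draw $\tilde f(z_t)$ from $Q(\cdot\mid z_1\tilde f(z_1)s\cdots z_{t-1}\tilde f(z_{t-1})s\,z_t)$.
\item For every other $z$, independently draw $\tilde f(z)$ from $Q(\cdot\mid z_1\tilde f(z_1)s\cdots z_{i-1}\tilde f(z_{i-1})s\,z)$.
\end{enumerate}
A sampled symbol outside $\Omega$ is replaced by a fixed object.

\begin{lemma}\label{lem:sample}
Let $f:\Omega\to\Omega$, and let $Z$ be a random subset of $\Omega$ with $\Pr[z\in Z]\le\beta$ for all $z$. Then
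\[
\E_Z\Big[-\log\Pr_{\tilde f}\big[\tilde f=f\text{ on }Z\big]\Big]\le\Big(1+\frac{\beta N}m\Big)\KL(\mu_{f,s,m}\|Q).
\]
\end{lemma}

\begin{proof}
For a uniform sequence of distinct objects $z_1,\dots,z_m$, put
\[
L_t(z)=-\log Q\big(f(z)\mid z_1f(z_1)s\cdots z_{t-1}f(z_{t-1})s\,z\big),\qquad e_t=\E L_t(z_t).
\]
By Lemma~\ref{lem:kl}(a), $\sum_{t\le m}e_t\le\KL(\mu_{f,s,m}\|Q)$.

Fix $Z$ and condition on Step~1.
The event that $\tilde f=f$ on $Z$ contains the event that $\tilde f=f$ on $Z\cup\{z_1,\dots,z_{i-1}\}$.
So its negative log-probability is at most
\[
\sum_{t<i}L_t(z_t)+\sum_{z\in Z\setminus\{z_1,\dots,z_{i-1}\}}L_i(z).
\]
By Jensen's inequality, the average of this expression over Step~1 bounds the unconditional negative log-probability.

Now average over $Z$, and then over $z_1,\dots,z_{i-1}$.
Since $L_i\ge0$ and $z_i$ is uniform on the remaining $N-i+1$ objects, the result is at most $\sum_{t<i}e_t+\beta Ne_i$.
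Averaging over $i$ gives at most $(1+\beta N/m)\sum_{t\le m}e_t$.
\end{proof}

\subsection{Proof of the Theorem}

Assume \eqref{eq:event}; the rest of the argument is deterministic.
Fix a core task $\phi$ and $n$, and write
\[
D=\DL[\tau_\phi],\qquad K=K(n,D),\qquad K_0=K(m,D_0),\qquad H=1+\frac{\min(N,nC_\phi)}m .
\]
We may assume $D\le n$, since there are at most $n$ errors.
If $K\le\frac14\log T$, then $4^KT_0\le\sqrt T\cdot\sqrt T$ by \eqref{eq:T2}, and Lemma~\ref{lem:stable} gives $\KL(\mu\|\bar Q)\le K+7$.
It remains to treat the case
\begin{equation}\label{eq:case}
\log T<4K.
\end{equation}

\paragraph{Recombining the Knowledge of a Stable Model.}
Let $q$ be the number of core rules and terminals.
A core tree is determined by listing these in preorder, so at most $q^j$ core trees have $j$ nodes.
Hence $\sum_\tau(2q)^{-\DL[\tau]}\le1$.
For a model $Q$, define a distribution $\Rec(Q)$ on windows as follows.
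\begin{enumerate}
\item Sample $\tilde f_1,\dots,\tilde f_k$ independently from $Q$, as above.
\item Sample a core tree $\tau$ of arity one with at most $n$ nodes, with probability proportional to $(2q)^{-\DL[\tau]}$.
\item Draw distinct $x_1,\dots,x_n$ uniformly. Let $y_i$ be the interpreter's output on $\tau$ and $x_i$ with the functions $\tilde f_1,\dots,\tilde f_k$, cut or padded to length $d$.
\item Output $x_1y_1s\cdots x_ny_ns$, padded with $\$$.
\end{enumerate}

Let $u$ be the completed prompt of $\phi$ on $x_1,\dots,x_n$, and let $Z=\bigcup_iZ(x_i)$.
If $\tau=\tau_\phi$ and each $\tilde f_j$ agrees with $f_j$ on $Z$, then the interpreter runs on these inputs exactly as it does with the true functions. Thus
\[
\Rec(Q)(u)\ge\mu(u)\,(2q)^{-D}\prod_{j=1}^k\Pr\big[\tilde f_j=f_j\text{ on }Z\big].
\]
Under $\mu$, each object lies in $Z$ with probability at most $\beta=\min(1,nC_\phi/N)$.
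If $Q$ is stable, then \eqref{eq:T2} and Lemma~\ref{lem:stable} give $\KL(\mu_{f_j,s,m}\|Q)\le K_0+6$ for each $j$.
Lemma~\ref{lem:sample} now yields
\begin{equation}\label{eq:rec}
\KL(\mu\|\Rec(Q))\le D\log(2q)+k(K_0+6)H\qquad\text{for every stable }Q.
\end{equation}

\paragraph{Bounding the Weight of Recombining Models.}
Let $Q^+$ be the model that runs $Q$ and outputs
\[
(Q^+)^\circ=(1-1/T)\,Q^\circ+\Rec(Q)/T .
\]
This distribution is rational and computable, because all random choices are finite and the interpreter always halts.
The program $Q^+$ is a header followed by $Q$, so $Q\mapsto Q^+$ is injective.
The header contains the procedure above, the core rules, the interpreter, and $k,n,d,m,s,T$.
It contains neither the basic functions nor $\tau_\phi$.
As $n,d,m,V\le T$, its length is at most $c'\log T$, where $c'$ depends only on the size of the core and the programming language.

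We may assume $c'\log T\le T/2$.
Otherwise $T$ is bounded in terms of $c'$, and $\KL(\mu\|\bar Q)\le b\le T$ already gives the claim.
By \eqref{eq:B}, $Q^+$ then belongs to the ensemble whenever $Q$ is stable.

We have $Q^+\ge(1-1/T)Q$, $-T\log(1-1/T)\le2$ and $\lambda\ge1$. So
\[
J(Q^+)\le J(Q)+2c'\log T+2,\qquad\text{that is,}\qquad\pi(Q^+)\ge\frac{\pi(Q)}{4T^{2c'}} .
\]
Also $Q^+\ge\Rec(Q)/(2T)$. By injectivity,
\[
\bar Q\ \ge\sum_{Q\text{ stable}}\pi(Q^+)\,Q^+\ \ge\ \frac1{8T^{2c'+1}}\sum_{Q\text{ stable}}\pi(Q)\Rec(Q).
\]

\paragraph{Bounding ICL Error.}
Stable models have weight at least $1/2$. Lemma~\ref{lem:kl}(b) and \eqref{eq:rec} therefore give
\begin{equation}\label{eq:deep}
\KL(\mu\|\bar Q)\le(2c'+1)\log T+4+D\log(2q)+k(K_0+6)H .
\end{equation}
By \eqref{eq:T2} and \eqref{eq:case}, $2K_0\le\log T<4K$.
The right side of \eqref{eq:deep} is thus $\mathcal O((K+D)H)=\mathcal O((R_n+D)H)$.
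Lemma~\ref{lem:kl}(a) completes the proof. \qed

\section{Proof of Corollary~\ref{cor:bayes}}\label{app:3}

Summing over the strings $u\in\Gamma^{n(d+2)}$ with $M_T(u)>0$, define
\[
X=\sum_u\bar Q(u)\,\frac{M(u)}{M_T(u)} .
\]
Almost surely, these strings include all those with $M(u)>0$.
Both $\bar Q$ and $M_T$ are determined by the corpus, and the conditional expectation of $M(u)$ given the corpus is $M_T(u)$.
Hence $\E X\le1$, and $X\le1/\delta$ with probability at least $1-\delta$.

For every task of the sampled grammar with output length $d$, Lemma~\ref{lem:dom} and Jensen's inequality give
\[
\log X\ge-K+\log\sum_u\mu(u)\frac{\bar Q(u)}{M_T(u)}\ge-K+\KL(\mu\|M_T)-\KL(\mu\|\bar Q).
\]
So $\KL(\mu\|M_T)\le\KL(\mu\|\bar Q)+K+\log(1/\delta)$ for all these tasks at once.
On the event \eqref{eq:event}, the proofs of both theorems bound $\KL(\mu\|\bar Q)$.
The only exception is the case $D>n$ in Theorem~\ref{thm:recomb}, where the error bound holds for any predictor.
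A union bound and Lemma~\ref{lem:kl}(a) finish the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:4}

The task will read off entries of a secret $\chi:\mathcal I\to\{0,1\}$, on an index set $\mathcal I$ chosen below.
The grammars in the family are indexed by $\chi$.
We arrange that only trees with a chain of $h$ particular rules reveal anything about it.

\paragraph{The Grammar.}
Identify $\Sigma=\Omega$ with $\{0,\dots,N-1\}$, and take $s=0$.
The symbols of arity one are the nonterminals $\mathsf A,\mathsf C,\mathsf E$ and the terminals $\mathsf{print},\mathsf{out}$.
Those of arity zero are the nonterminals $\START,\mathsf L$ and the terminal $\mathsf{noise}$.
The yield involves three functions $e,g,f:\Omega\to\Omega$.
At attribute $x$, $\mathsf{print}$ yields $x$ and $\mathsf{out}$ yields $f(x)$.
In the table, $X,Y$ range over the five symbols of arity one, and $X',Y'$ over the three symbols of arity zero.

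\begin{center}\small
\begin{tabular}{lll}
\toprule
Rule & Probability & Attribute passed to the children\\ \midrule
$\mathsf A\to\mathsf{print}$ & $9/10$ & $x$\\
$\mathsf A\to X\,Y$ & $1/280$ each & $x$\\
$\mathsf A\to\mathsf E$ & $1/280$ & $0$\\
$\mathsf A\to\mathsf{print}$ (\emph{show}) & $1/280$ & $g(x)$\\
$\mathsf A\to\mathsf C$ (\emph{enter}) & $1/280$ & $e(x)$\\
$\mathsf C\to\mathsf C$ (\emph{tick}) & $1/2$ & $g(x)$\\
$\mathsf C\to\mathsf{out}$ (\emph{exit}) & $1/2$ & $x$\\
$\mathsf E\to\mathsf E$ & $1/2$ & $x+1\bmod N$\\
$\mathsf E\to\mathsf{print}$ & $1/2$ & $x$\\
$\mathsf L\to X$ (\emph{loop}) & $1/5$ each & $x_1,\dots,x_\nu$ in turn\\
$\START\to\mathsf L$, \ $\START\to\mathsf{noise}$ & $9/20$ each & none\\
$\START\to X'\,Y'$ & $1/90$ each & none\\ \bottomrule
\end{tabular}
\end{center}

A loop draws $\nu\in\{1,\dots,m\}$ with $\Pr[\nu\ge j]=j^{-2}$, and calls its child on a uniform sequence of $\nu$ distinct objects.
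Every other rule calls each child once, in order.

Assumptions 1--5 hold with $c_0=c_1=1$.
The terminal $\mathsf{print}$ gives projection, the binary rules give concatenation, the first iteration of a loop gives marginalization, and chains of $\mathsf E$ below $\mathsf A$ give constants.
Applying a loop to $\theta$ gives $R_j\le1+(2/\rho)\log j$ for $j\le m$.
The tree formed by \emph{enter}, $h$ ticks and \emph{exit} has $h+3$ nodes and expresses $\phi=f\circ g^h\circ e$.

A document is a concatenation of \emph{units}.
Given their number, the units are independent, and each is a yield of $\mathsf L$ or of $\mathsf{noise}$ with probability $1/2$.
The yield of a tree $\theta$ of arity one has one symbol per leaf; call its length $\operatorname{len}(\theta)$.
The number of units and $\operatorname{len}(\theta)$ count the leaves of fixed subcritical branching processes with at most two children per node.
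Their second moments are thus absolute constants. Also $\E\nu<2$.
In both cases below, the expected length of $\mathsf{noise}$ is at most that of $\mathsf L$, so $\Lambda=\mathcal O(1)$.

Describe a sample of $\mathsf L$ by $\omega=(\theta,\nu,x_1,\dots,x_\nu)$, where $\theta$ is the loop body.
The law $p(\omega)$ does not depend on $\chi$.
Call $\omega$ \emph{deep} if $\theta$ contains $h$ consecutive ticks, and \emph{shallow} otherwise.
Condition on everything in $\theta$ except the lengths of its maximal chains of $\mathsf C$.
There are at most $\operatorname{len}(\theta)$ chains, and each has at least $h$ ticks with probability $2^{-h}$. Hence
\begin{equation}\label{eq:deeplen}
\E\big[\nu\operatorname{len}(\theta)\,\mathbf 1_{\text{deep}}\big]\le2\cdot2^{-h}\,\E\big[\operatorname{len}(\theta)^2\big]=\mathcal O(2^{-h}).
\end{equation}

\paragraph{Case (a): A Hidden Function.}
Let $\mathcal I=\Omega$, and identify $\{0,\dots,h\}\times\{0,1\}$ with a subset of $\Omega$. Set
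\[
e(x)=(h,\chi(x)),\qquad g(t,y)=(\max(t-1,0),\,y),\qquad f(0,y)=y .
\]
Elsewhere, $g$ is the identity and $f$ is $0$. The yield of $\mathsf{noise}$ is empty.
Then $\phi=\chi$.
The secret is used only by \emph{enter}, and a chain below \emph{enter} with fewer than $h$ ticks yields $0$.
So shallow units do not depend on $\chi$.

\paragraph{Case (b): Short Lists.}
Let $|\mathcal I|=4n$, and identify $\Omega$ with $\mathcal I\times\{0,\dots,2hm-1\}$.
Let $e$ be the identity, and set
\[
g(a,t)=\big(a,\ \min(\max(t-1,0),\,h-1)\big),\qquad f(a,0)=\chi(a),\qquad f(a,t)=0\ \text{ for }t>0 .
\]
Then $\phi(a,t)=\chi(a)$.
The rules \emph{enter}, \emph{tick} and \emph{exit} and the terminal $\mathsf{out}$ form a core of constant size.
Its basic functions $e,g,f$ are expressed by $\mathsf{print}$, by \emph{show} and by $\mathsf{out}$, so $D_0=2$.

Call $(a,t)$ \emph{near} if $t<h$.
From an object that is not near, fewer than $h$ ticks cannot reach $t=0$.
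Let $I(\omega)$ be the set of first coordinates of the near objects among $x_1,\dots,x_\nu$.
Every chain of $\mathsf C$ in the $i$-th iteration starts at $x_i$.
So the yield of a shallow $\omega$ depends on $\chi$ only through $\chi|_{I(\omega)}$.

A fraction $1/(2m)$ of the objects are near, so any $j$ specified draws are all near with probability at most $(2m)^{-j}$.
Summing over subsets of the draws gives
\begin{equation}\label{eq:moment}
\E\big[2^{|I(\omega)|}\bigm|\theta,\nu\big]\le\big(1+1/(2m)\big)^\nu<2 .
\end{equation}

We now define $\mathsf{noise}$.
For each shallow $\omega$ and each $\chi':I(\omega)\to\{0,1\}$ \emph{different} from $\chi|_{I(\omega)}$, it emits the yield of $\omega$ under $\chi'$ with probability $p(\omega)$.
These probabilities sum to $\E[(2^{|I(\omega)|}-1)\mathbf 1_{\text{shallow}}]$, which is below one by \eqref{eq:moment} and does not depend on $\chi$.
With the remaining probability it emits the empty string.
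By \eqref{eq:moment}, its expected length is at most that of $\mathsf L$.

A unit is an equal mixture of $\mathsf L$ and $\mathsf{noise}$.
It therefore selects each shallow $\omega$, together with \emph{each} assignment $\chi'$ on $I(\omega)$, with probability $p(\omega)/2$.
So in this case too, only deep units depend on $\chi$.

\paragraph{Bounding the Information in the Corpus.}
In both cases, a document can be generated by first drawing a template whose law does not depend on $\chi$.
Each position of the template holds either a fixed symbol or an index $a\in\mathcal I$, which is then replaced by $\chi(a)$.
Indices occur only in deep units.
By \eqref{eq:deeplen}, a template holds $\mathcal O(2^{-h})$ of them in expectation.

The template determines the document length, so the law of the windowed templates does not depend on $\chi$ either.
Each position lies in at most $\ell$ windows.
The corpus thus contains at most $c''T\ell\,2^{-h}$ indices in expectation, for an absolute constant $c''$.
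With $c_*=1/(4c'')$, this is at most $|\mathcal I|/4$ in both cases.

\paragraph{Bounding ICL Error from Below.}
Draw $\chi$ uniformly.
The answer to $P_i$ is $\chi(a_i)$, where $a_i$ is uniform on $\mathcal I$ and independent of the corpus.
So $a_i$ occurs among the indices in the corpus with probability at most $1/4$.
It equals an earlier $a_j$ with probability zero in case (a), and with probability at most $n/|\mathcal I|=1/4$ in case (b).

Condition on the templates, the test inputs and the learner's randomness.
If neither event occurs, then $\chi(a_i)$ is a fair bit independent of the corpus and of $P_i$, and the answer is wrong with probability at least $1/2$.
Each prompt therefore contributes at least $1/4$ to the expected number of errors.
The average over $\chi$ is at least $n/4$, so some $\chi$ attains this value or more. \qed

\end{document}
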